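# A Short Convergence Proof for Hyvärinen–Oja's ICA Learning Algorithms With Constant Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lv, Tan, Yi, and Huang gave invariant sets for two Hyvärinen–Oja learning algorithms with constant learning rates, together with convergence theorems for the associated deterministic discrete time (DDT) algorithms. This paper derives these results from two elementary lemmas, for both signs of the kurtosis at once. The first lemma is an eigenvalue bound that serves the stochastic, block, and DDT algorithms alike. The second rests on one identity: up to a vanishing error, the next gain of the dominant component is a weighted average of the present gain and its reciprocal. The proof covers the whole stated range of learning rates, including a part where the earlier contraction estimate fails. It also gives the limit explicitly, a geometric rate, and a wider parameter range for negative kurtosis. One boundary case of the earlier invariance statement is false, and it is identified exactly.**

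***Index Terms*—Constant learning rate, deterministic discrete time (DDT) algorithm, independent component analysis (ICA), invariant set, Lyapunov function.**

## I. Introduction

Independent component analysis (ICA) [3] recovers independent sources from their linear mixtures. The Hebbian-like rules of Hyvärinen and Oja [7] do this online, updating one weight vector whenever a sample arrives.

Such rules are stochastic discrete time (SDT) algorithms. The classical analysis compares them with a differential equation [8] and needs a learning rate that tends to zero. The deterministic discrete time (DDT) method [11] averages over the input but keeps time discrete, so it admits a constant rate. The size of that rate then matters, since ICA rules with constant rates can be stable or chaotic [9].

Lv, Tan, Yi, and Huang [10] applied this method to the cubic Hyvärinen–Oja rules. Their main result has two parts. The SDT trajectories stay bounded and away from zero [10, Theorems 1 and 2], and the DDT trajectories converge to an independent component direction [10, Theorems 3 and 4]. Their proof, the only one known to the present author, uses nine lemmas. It treats the competing components separately according to the sign of their kurtosis, and it finishes with a contraction estimate and a Cauchy sequence argument. The convergence proof for negative kurtosis is omitted.

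The delicate point is the length of the weight vector, which follows a perturbed cubic map. The unperturbed map is well understood. Chen *et al.* [2] show that, in the range relevant here, it has no two-cycles and almost every orbit converges. They also show that the usual error need not decrease at each step once the normalized rate exceeds $2\sqrt2-2$; see also Hofmann [5]. For the ICA rules, one needs every orbit and must allow for the perturbation.

In this paper, we follow the *gain* $m$ by which the dominant component is multiplied. Its unperturbed recursion can be written as

$$m\longmapsto(1-\theta)\,m+\theta\,\frac1m,\qquad 0<\theta<1,$$

where $\theta$ depends on $m$. Hence $\max\{m,1/m\}-1$ contracts at every step, and a decaying perturbation does no harm. No theory of interval maps is needed.

Several ingredients are borrowed. Comparing a map with a self-inverse function, such as $1/m$, is Cull's enveloping idea [4]. Following ratios of components is standard for FastICA [6] and the tensor power method [1], and it is also done in [10]. The moment formula (5) is from [6], and the use of a cubic maximum to bound the norm is from [10]. What we add is the averaging identity for the gain and a common treatment of all the algorithms and signs. Everything used is proved below.

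Section II fixes the notation, and Section III states the theorems. Section IV treats block algorithms. Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Hyvärinen–Oja's Algorithms

The whitened input is $\mathbf x(k)=B\mathbf s(k)$, where $B=(\mathbf b_1,\dots,\mathbf b_n)$ is orthogonal. Each $\mathbf s(k)$ is distributed as a vector $\mathbf s$ whose components are independent, with zero mean and unit variance. Their kurtoses are $\kappa_i=E\{s_i^4\}-3$. We take $n\ge2$; a remark at the end of the Appendix covers $n=1$.

For constants $\eta,a,b>0$, the algorithms are

$$\mathbf w(k+1)=\mathbf w(k)+\eta\Big[\sigma b\,\mathbf x(k)\big(\mathbf w^T(k)\mathbf x(k)\big)^3+a\big(1-\|\mathbf w(k)\|^2\big)\mathbf w(k)\Big].\tag{1}$$

The sign $\sigma=1$ seeks a source of positive kurtosis, and $\sigma=-1$ seeks one of negative kurtosis.

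As in [10], the input is bounded. Let $\Gamma$ be a constant such that

$$\|\mathbf x(k)\mathbf x^T(k)\|^2=\|\mathbf x(k)\|^4=\|\mathbf s(k)\|^4\le\Gamma$$

for all $k$, almost surely. Put $\lambda=1+\eta a$ and

$$(c,C)=\begin{cases}(\eta a-\eta b\Gamma,\ \eta a),&\sigma=1,\\ (\eta a,\ \eta a+\eta b\Gamma),&\sigma=-1.\end{cases}$$

Throughout, we assume

$$\eta a<1,\qquad c/C\ge16/27.\tag{2}$$

The second condition reads $b\Gamma/a\le11/27$ for $\sigma=1$ and $b\Gamma/a\le11/16$ for $\sigma=-1$. The conditions under which [10] works are $\eta a<1$ together with $b\Gamma/a<0.4074$ or $b\Gamma/a<0.2558$, respectively. They imply (2).

Finally, define

$$R=\frac\lambda C,\qquad U=\frac{4\lambda^3}{27c}.$$

Since $\lambda<2$, we have $U<16\lambda/(27c)\le R$.

## III. Convergence Analysis

### A. Invariant Sets

A set is *invariant* if no trajectory that starts in it leaves it. By a *shell* we mean a set

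$$\{\mathbf w:\ \varepsilon\le\|\mathbf w\|^2\le R'\},\qquad U\le R'<R,\quad 0<\varepsilon\le\frac{\eta a}{C}(\lambda-CR')^2.\tag{3}$$

Every $\mathbf w$ with $0<\|\mathbf w\|^2<R$ lies in a shell: take $R'=\max\{U,\|\mathbf w\|^2\}$ and $\varepsilon$ small.

**Theorem 1:** Assume (2). For every input sequence with $\|\mathbf x(k)\|^4\le\Gamma$, the ball $\|\mathbf w\|^2\le R$ and all shells are invariant sets of (1). If $\|\mathbf w(0)\|^2\le R$ and $\mathbf w(1)\ne\mathbf0$, then for all sufficiently small $M>0$,

$$M\le\|\mathbf w(k)\|^2\le R\qquad\text{for all }k\ge0.$$

The condition $\mathbf w(1)\ne\mathbf 0$ holds automatically when $0<\|\mathbf w(0)\|^2<R$.

The sets in [10, Theorem 1] are $\{M\le\|\mathbf w\|^2\le R\}$, with the same $R$. There, $M$ depends on $\mathbf w(0)$ and contains an unspecified small factor. Theorem 1 therefore gives that result, except when a point of the sphere $\|\mathbf w\|^2=R$ is sent directly to zero. Example 1 shows that this can happen, so the exception is necessary. Theorem 2 of [10] is the same statement in the coordinates $B^T\mathbf w$.

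### B. DDT Algorithms and Local Convergence

The DDT algorithm averages the update over $\mathbf x=B\mathbf s$, with the weight held fixed:

$$\bar{\mathbf w}(k+1)=\bar{\mathbf w}(k)+\eta\Big[\sigma b\,E\big\{\mathbf x(\bar{\mathbf w}^T(k)\mathbf x)^3\big\}+a\big(1-\|\bar{\mathbf w}(k)\|^2\big)\bar{\mathbf w}(k)\Big].\tag{4}$$

This deterministic sequence is the one denoted by $E\{\mathbf w(k)\}$ in [10]. The convergence analysis there and here concerns (4), and we make no claim about the actual mean of the random iterates (1). Write $\mathbf z(k)=B^T\bar{\mathbf w}(k)$.

**Theorem 2:** Assume (2) and $\|\mathbf z(0)\|^2\le R$. Suppose that an index $j$ satisfies

$$\sigma\kappa_jz_j^2(0)>0,\qquad \sigma\kappa_jz_j^2(0)>\sigma\kappa_iz_i^2(0)\quad\text{for all }i\ne j.$$

Then

$$\lim_{k\to\infty}\bar{\mathbf w}(k)=\operatorname{sgn}\big(z_j(0)\big)\sqrt{\frac{a}{a-\sigma b(\kappa_j+3)}}\ \mathbf b_j,$$

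and the convergence is geometric.

The cases $\sigma=1$ and $\sigma=-1$ contain Theorems 3 and 4 of [10], including initial points on the outer sphere. Indeed, the subspace hypothesis of those theorems says that some $\sigma\kappa_iz_i^2(0)$ is positive, and then so is the largest.

## IV. Extension to Block Algorithms

A block algorithm replaces the expectation in (4) by an average over $L$ samples, evaluated at the current weight. Theorem 1 holds for it without change. The matrix $H$ in the proof of that theorem becomes an average of $L$ symmetric matrices with eigenvalues in $[c,C]$, so its eigenvalues also lie in $[c,C]$.

## V. Examples and Discussions

### A. Example 1

Let $\|\mathbf w(0)\|^2=R$. For $\sigma=1$, take $\mathbf x(0)$ orthogonal to $\mathbf w(0)$. For $\sigma=-1$, take $\mathbf x(0)$ parallel to $\mathbf w(0)$ with $\|\mathbf x(0)\|^4=\Gamma$. In both cases,

$$\mathbf w(1)=(\lambda-CR)\,\mathbf w(0)=\mathbf0.$$

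Each event has probability $1/2$ for two sources with values $\pm1$, with $B=I$, $\Gamma=4$, and $\mathbf w(0)$ parallel to $(1,1)^T$. Thus, in general, no invariant set of (1) can contain the outer sphere and omit the origin. The proof in [10] considers only $\|\mathbf w\|^2<R$.

### B. Example 2

Suppose that $\mathbf z$ lies on the $j$th axis, and put $V=\eta[a-\sigma b(\kappa_j+3)]z_j^2$. By (6) below, the gain is $m=\lambda-V$, and one step sends $V$ to $m^2V$. Lemmas 3 and 9 of [10] rely on a one-step contraction of $|V-\eta a|$ for all $\eta a<1$.

Take $\eta a=0.9$ and $V=1.45$. This point lies inside the invariant ball whenever $b\Gamma/a\le0.2$.

| | $V$ | $m$ | $\lvert V-\eta a\rvert$ | $\max\{m,1/m\}-1$ |
|---|---|---|---|---|
| Before the step | 1.45 | 0.45 | 0.55 | 1.2222… |
| After the step | 0.293625 | 1.606375 | 0.606375 | 0.606375 |

The error used in [10] increases, in agreement with the threshold $2\sqrt2-2$ of [2]. The quantity in the last column decreases, and the proof of Lemma 2 shows that it does so for every $\eta a<1$.

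## VI. Conclusion

Boundedness of the cubic Hyvärinen–Oja algorithms follows from one eigenvalue estimate. In the DDT algorithms, the initially dominant component keeps the largest gain, which fixes the limiting direction. That gain is repeatedly averaged with its reciprocal, which fixes the limiting length. The same three arguments apply to both signs of the kurtosis and to the whole range $0<\eta a<1$.

## Appendix

**Lemma 1:** Let $\mathbf v'=(\lambda I-\|\mathbf v\|^2H)\mathbf v$, where $H$ is symmetric with eigenvalues in $[c,C]$. If $\|\mathbf v\|^2\le R$, then $\|\mathbf v'\|^2\le U$. If $\mathbf v$ lies in a shell, then $\mathbf v'$ lies in the same shell.

*Proof:* Let $r=\|\mathbf v\|^2\le R$. The eigenvalues of $\lambda I-rH$ lie in $[\lambda-Cr,\lambda-cr]\subset[0,\infty)$. Hence

$$r(\lambda-Cr)^2\le\|\mathbf v'\|^2\le r(\lambda-cr)^2\le U.$$

The last step is the arithmetic–geometric mean inequality for the numbers $2cr$, $\lambda-cr$, $\lambda-cr$.

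Now let $\mathbf v$ lie in the shell (3). Then $\|\mathbf v'\|^2\le U\le R'$. If $Cr\le\eta a$, then $\lambda-Cr\ge1$, so $\|\mathbf v'\|^2\ge r\ge\varepsilon$. Otherwise, $\|\mathbf v'\|^2\ge(\eta a/C)(\lambda-CR')^2\ge\varepsilon$. ∎

**Proof of Theorem 1:** The origin is fixed by (1). For $\mathbf w\ne\mathbf0$, the update has the form in Lemma 1 with

$$H=\eta aI-\sigma\eta b\,\frac{(\mathbf w^T\mathbf x)^2}{\|\mathbf w\|^2}\,\mathbf x\mathbf x^T.$$

The matrix multiplying $\sigma\eta b$ has eigenvalues in $[0,\Gamma]$, so those of $H$ lie in $[c,C]$. Thus the ball and the shells are invariant. In particular, $0<\|\mathbf w(0)\|^2<R$ implies $\mathbf w(1)\neq\mathbf0$.

If $\|\mathbf w(0)\|^2\le R$ and $\mathbf w(1)\ne\mathbf0$, then $\mathbf w(0)\ne\mathbf0$ and $0<\|\mathbf w(1)\|^2\le U$. The trajectory therefore stays in one shell from $k=1$ on, which gives the lower bound. ∎

**Lemma 2:** Let $1<\lambda<2$, $\delta>0$, and $0<\rho<1$. Suppose that $m(k)\in[\delta,\lambda-\delta]$ for all $k$, and that

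$$m(k+1)=f(m(k))+O(\rho^k),\qquad f(m)=\lambda-m^2(\lambda-m).$$

Then $m(k)\to1$ geometrically.

*Proof:* For $m\in[\delta,\lambda-\delta]$, put $\theta=m(\lambda-m)$. Then $\tau\le\theta\le1-\tau$, where $\tau=\min\{\delta^2,1-\lambda^2/4\}>0$. Expanding the right side, and then using the convexity of $1/t$, gives

$$f(m)=(1-\theta)\,m+\theta\,\frac1m,\qquad \frac1{f(m)}\le(1-\theta)\,\frac1m+\theta\,m.$$

In both averages, the smaller of $m$ and $1/m$ is at most $1$ and has weight at least $\tau$. Therefore $D(m)=\max\{m,1/m\}-1$ satisfies

$$D(f(m))\le(1-\tau)D(m).$$

Since $\lambda-\delta<2-\delta\le1/\delta$, the interval $[\delta,1/\delta]$ contains every $m(k)$, its reciprocal, and hence $f(m(k))$. The function $D$ is Lipschitz on this interval, so

$$D(m(k+1))\le(1-\tau)D(m(k))+O(\rho^k).$$

Iterating gives $|m(k)-1|\le D(m(k))=O\big((k+1)\max\{1-\tau,\rho\}^k\big)$. ∎

**Proof of Theorem 2:**

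*Step 1: The gains.* Write $\mathbf z^T\mathbf s=z_is_i+t$. Here $t$ is independent of $s_i$, with mean zero and variance $\|\mathbf z\|^2-z_i^2$. Expanding the cube gives

$$E\{s_i(\mathbf z^T\mathbf s)^3\}=E\{s_i^4\}z_i^3+3z_i\big(\|\mathbf z\|^2-z_i^2\big).\tag{5}$$

Put $p=\eta(a-3\sigma b)$ and $h_i=\eta(a-\sigma bE\{s_i^4\})$. Then (4) becomes

$$z_i(k+1)=m_i(k)z_i(k),\qquad m_i=\lambda-h_iz_i^2-p\sum_{l\ne i}z_l^2.\tag{6}$$

For any $l\ne i$, we have $\Gamma\ge E\{(s_i^2+s_l^2)^2\}\ge E\{s_i^4\}+3$. So both $3$ and $E\{s_i^4\}$ lie in $(0,\Gamma)$, and both $p$ and $h_i$ lie in $(c,C)$. Consequently,

$$\lambda-C\|\mathbf z\|^2<m_i<\lambda-c\|\mathbf z\|^2\qquad(\mathbf z\ne\mathbf0).\tag{7}$$

Thus (6) has the form in Lemma 1, with $H$ diagonal. Also $0<m_i(0)<\lambda$, so $\mathbf z(1)\ne\mathbf0$, and the trajectory stays in one shell from $k=1$ on. By (7), there is a $\delta>0$ such that

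$$\delta\le\|\mathbf z(k)\|^2\le R,\qquad\delta\le m_i(k)\le\lambda-\delta\qquad\text{for all }i\text{ and all }k\ge0.\tag{8}$$

In particular, $z_j(k)$ never vanishes or changes sign.

*Step 2: The direction.* Put $q_i=z_i^2/z_j^2$. By (6),

$$q_i(k+1)=\Big(\frac{m_i(k)}{m_j(k)}\Big)^2q_i(k),\qquad m_j-m_i=\sigma\eta b(\kappa_j-\kappa_iq_i)\,z_j^2.$$

For $i\ne j$, the affine function $q\mapsto\sigma\eta b(\kappa_j-\kappa_iq)$ is positive at $0$ and at $q_i(0)$, by hypothesis. It is therefore at least some $g>0$ on $[0,q_i(0)]$, and one $g$ serves all $i\ne j$. So $q_i(k)\le q_i(0)$ implies $0<m_i(k)<m_j(k)$, and then $q_i(k+1)\le q_i(k)$. By induction, every $q_i$ is nonincreasing.

It follows from (8) that

$$z_j^2(k)=\frac{\|\mathbf z(k)\|^2}{\sum_{l}q_l(k)}\ge\frac{\delta}{\sum_lq_l(0)}=:\delta',\qquad 0<\frac{m_i(k)}{m_j(k)}\le1-\frac{g\delta'}\lambda=:\rho<1\quad(i\ne j).$$

Since $z_j$ is bounded, $z_i(k)=O(\rho^k)$ for all $i\ne j$.

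*Step 3: The length.* By (6) and Step 2,

$$h_jz_j^2(k)=\lambda-m_j(k)+O(\rho^k).\tag{9}$$

Substitute (9) into both sides of $h_jz_j^2(k+1)=m_j^2(k)\,h_jz_j^2(k)$. This gives

$$m_j(k+1)=\lambda-m_j^2(k)\big(\lambda-m_j(k)\big)+O(\rho^k).$$

By (8) and Lemma 2, $m_j(k)\to1$ geometrically. By (9),

$$z_j^2(k)\to\frac{\lambda-1}{h_j}=\frac{a}{a-\sigma b(\kappa_j+3)}$$

geometrically as well. Since $z_j$ keeps its sign and $\bar{\mathbf w}(k)=\sum_iz_i(k)\mathbf b_i$, the theorem follows. ∎

*Remark (one source):* The proof of Theorem 1 does not use $n\ge2$. In Theorem 2 with $n=1$, the constant $p$ does not occur, Step 2 is empty, and (7) holds with weak inequalities because $E\{s_1^4\}\le\Gamma$. The proof is unchanged unless $m_1(0)=0$. That requires $\sigma=-1$, $E\{s_1^4\}=\Gamma$, and $z_1^2(0)=R$. The trajectory is then zero from $k=1$ on, so the conclusion of [10, Theorem 4] holds with limiting constant zero.
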